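# Minimax Tail Inequalities for the Centre of a Symmetric Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how reliably the centre of a symmetric law can be located from $n$ i.i.d. observations when any statistic may be used. The error law lies in a known convex class of symmetric laws that is closed under making tails lighter. Bounds on the variance and the range are the main example. Let $\rho$ be the supremum of the Hellinger affinities between a member of the class and its translate by $2t$. We construct an M-estimator that overshoots the centre by more than $t$ with probability at most $\rho^n$, for every $n$. No half-open confidence interval of length $2t$ has a better error exponent. If $\rho\ge\frac12+\delta$, the minimax error probability of such intervals is $\rho^n/\sqrt{1+n(1-\rho)}$, up to factors depending only on $\delta$. For errors known only to be symmetric and bounded by $b$, we find $\rho=\cos(\pi/(\lfloor b/t\rfloor+2))$, which multiplies Hoeffding's exponent by $\pi^2$ as $t/b\to0$.

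*Keywords:* Auditing, confidence bounds, Hoeffding inequalities, symmetry, minimax estimation, continued fractions.

## 1 Motivation

An auditor who regards overstatements and understatements of equal size as equally likely is sampling from a symmetric law, and needs a confidence bound for its centre $\theta$. Suppose that the deviations from $\theta$ are bounded by $b$ and have variance at most $\sigma^2\le b^2$. Refining Hoeffding's inequalities [13], Bentkus, Geuze and van Zuijlen [3] showed that the sample mean reaches $\theta+t$ with probability at most $H^n$, where

$$H=\inf_{h>0}e^{-ht}\Big(1+\frac{\sigma^2}{b^2}(\cosh bh-1)\Big).\tag{1}$$

They point out that a confidence bound has two ingredients: a statistic and an estimate of its tail. The second has been studied closely for sums [2, 8, 20, 23]. By Cramér's theorem, however, $H$ cannot be lowered while the statistic is the sample mean. In this paper we optimize both ingredients.

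Several theories come near this question. Huber [14] minimized the worst asymptotic variance over symmetric laws. His finite-sample theory [15] concerns neighbourhoods that contain asymmetric laws. Sievers [21] studied large deviations for a known density. Catoni [5] and Lee and Valiant [16] obtained the best leading constant for estimating a mean under finite variance. Closest in aim is the work of van Parys and Zwart [19], who obtain optimal estimators for moment classes by convex analysis. These last three papers do not assume that the law is symmetric. Under symmetry, Gupta, Lee and Price [12] give finite-sample bounds in terms of a smoothed Fisher information.

The obstacle to an exact answer is that a mixture of symmetric laws with different centres is usually not symmetric. Hellinger affinity governs tests between convex hypotheses, by the theory of Le Cam and Birgé (see [11]), but the hypothesis that the centre lies below a given point is not convex. Compton and Valiant [6] showed that two-point testing bounds can be far from attainable for symmetric laws. We show that the two-point exponent is attained exactly whenever the prior information is a convex restriction on the size of the errors.

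## 2 Notation and presentation

We observe $Y_i=\theta+X_i$, $i=1,\dots,n$, where the $X_i$ are independent copies of a variable $X$ whose law $P$ is symmetric about zero. For symmetric laws, write $Q\preceq P$ if $Q\{|x|>r\}\le P\{|x|>r\}$ for all $r\ge0$.

**Definition 2.1** *A tail class is a nonempty convex set $\mathcal P$ of symmetric laws such that $Q\preceq P\in\mathcal P$ implies $Q\in\mathcal P$.*

Any collection of upper bounds on absolute moments, exponential moments or quantiles of $|X|$ defines a tail class. The class of [3] is

$$\mathcal P(\sigma,b)=\{P\text{ symmetric}:\ \mathbb EX^2\le\sigma^2,\ |X|\le b\}.$$

Fix $t>0$. The quantity we want is

$$R_n=\inf_I\ \sup_{\theta\in\mathbb R,\ P\in\mathcal P}\mathbb P\{\theta\notin I\}.$$

Here $I$ ranges over all intervals $(T-t,T+t]$ or $[T-t,T+t)$. Both $T$ and the choice of endpoint may depend on the data and on external randomization. The endpoint convention matters because the extremal laws can be discrete.

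Let $p_0,p_1$ be densities of $X-t$ and $X+t$ with respect to a common measure. Put

$$A(P)=\int\sqrt{p_0p_1},\qquad \rho=\rho(\mathcal P,t)=\sup_{P\in\mathcal P}A(P).$$

Following Huber [15], we obtain an estimator from a monotone test statistic. For an odd nondecreasing $\psi:\mathbb R\to[-\infty,\infty]$, not identically zero, let

$$S(u)=\sum_{i=1}^n\psi(Y_i-u).$$

A sum containing both $+\infty$ and $-\infty$ is read as $0$. Then $S$ is nonincreasing. Its *crossing point* is the midpoint of $\sup\{u:S(u)>0\}$ and $\inf\{u:S(u)<0\}$.

The exponential Markov inequality for $S(\theta+t)$ leads, by symmetry, to

$$\mathbb Ee^{\psi(X-t)}=\mathbb EW_\psi(X),\qquad W_\psi(x)=\tfrac12\big(e^{\psi(x-t)}+e^{-\psi(x+t)}\big).\tag{2}$$

A linear $\psi$ gives (1). We shall instead choose a majorant $V$ for $W_\psi$ first, and then solve for $\psi$.

Call $V:\mathbb R\to[0,\infty]$ *admissible* if it is even, nondecreasing on $[0,\infty)$, and

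$$\sum_{k\in\mathbb Z}f_kf_{k+1}\le\sum_{k\in\mathbb Z}V(x+2tk)f_k^2\tag{3}$$

for all real $x$ and all finitely supported real sequences $f$. We use $0\cdot\infty=0$. The *score* of $V$ is the odd function $\psi$ given for $y>0$ by

$$e^{\psi(y)}=2V(y+t)-\cfrac1{2V(y+3t)-\cfrac1{2V(y+5t)-\cdots}}.\tag{4}$$

**Theorem 2.1** *Let $\mathcal P$ be a tail class with $\rho<1$. There is an admissible $V$ such that $\mathbb EV(X)\le\rho$ for all $P\in\mathcal P$. The score of any such $V$ is well defined and nondecreasing, and the crossing point $T$ of $S$ satisfies*

$$\mathbb P\{T>\theta+t\}\le\rho^n,\qquad\mathbb P\{T<\theta-t\}\le\rho^n$$

*for all $n\ge1$, $\theta\in\mathbb R$ and $P\in\mathcal P$.*

The main result shows that this exponent is optimal, and supplies the missing factor in the sense of Talagrand [23].

**Theorem 2.2** *For every tail class, every $t>0$ and every $n\ge1$,*

$$\frac{\rho^{n+2}}{9\sqrt{1+n(1-\rho)}}\le R_n\le2\rho^n.\tag{5}$$

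*If $\rho\ge\frac12+\delta$ with $\delta>0$, then also*

$$R_n\le\frac{C(\delta)\,\rho^n}{\sqrt{1+n(1-\rho)}},\tag{6}$$

*where $C(\delta)$ does not depend on $\mathcal P$, $t$ or $n$.*

For the class of [3], finding $\rho$ is an eigenvalue problem. For $\lambda\ge0$ let

$$\kappa(\lambda)=\sup\Big\{\sum_kf_kf_{k+1}-\lambda\sum_k(x+2tk)^2f_k^2\Big\}.$$

The supremum is over real $x$ and finitely supported $f$ with $\sum f_k^2=1$ and $f_k=0$ whenever $|x+2tk|>b$. For fixed $x$ and finite $b$, it is the largest eigenvalue of a tridiagonal matrix of order at most $\lfloor b/t\rfloor+1$.

**Theorem 2.3** *Let $\mathcal P=\mathcal P(\sigma,b)$, with $0<\sigma<\infty$ and $\sigma\le b\le\infty$.*

*(a) We have $\rho=\min_{\lambda\ge0}\{\lambda\sigma^2+\kappa(\lambda)\}$. For a minimizing $\lambda$, one can take $V(x)=\kappa(\lambda)+\lambda x^2$ for $|x|\le b$, and $V=\infty$ elsewhere.*

*(b) If $\sigma=b$, so that only the range is restricted, then*

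$$\rho=\cos\omega,\qquad\omega=\frac{\pi}{\lfloor b/t\rfloor+2}.$$

*For $y>0$ one can take $e^{-\psi(y)}=\sin(j\omega)/\sin((j+1)\omega)$, where $j$ is the number of integers $k\ge1$ with $y+(2k-1)t\le b$.*

*(c) If $b=\infty$, then*

$$\rho=\inf_{q>0}\frac{\sigma^2/t^2-a_0(q)}{2q},$$

*where $a_0(q)$ is the least $a$ for which Mathieu's equation $y''+(a-2q\cos2v)y=0$ has a nonzero $\pi$-periodic solution. As $t/\sigma\to0$,*

$$\log\frac1\rho=\frac{t^2}{2\sigma^2}-\frac{t^6}{192\,\sigma^6}+O\Big(\frac{t^8}{\sigma^8}\Big).\tag{7}$$

The same scores control an interval that uses no knowledge of the class. Put

$$\ell_\pm(u)=\sup_a\sum_{i=1}^n\big(\pm a(Y_i-u)-\log\cosh a(Y_i-u)\big),$$

where $a$ ranges over the real-valued odd nondecreasing functions. These are order-restricted likelihood ratio statistics for symmetry, of the kind studied in [7]. For $0<\alpha<\frac12$ define

$$c_\alpha=\Big(\sqrt{\log(1/\alpha)}+\sqrt{1+\log n}\Big)^2,\qquad J=\{u:\ \ell_+(u)<c_\alpha,\ \ell_-(u)<c_\alpha\}.$$

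**Theorem 2.4** *The set $J$ is an interval, possibly empty or unbounded, and $\mathbb P\{\theta\notin J\}\le2\alpha$ for every symmetric $P$. For every $t>0$ and every tail class $\mathcal P$ containing the symmetric law of $\pm(|X|+2t)$,*

$$\mathbb P\{\theta\in J,\ \operatorname{length}(J)>2t\}\le e^{c_\alpha}\rho(\mathcal P,t)^n.$$

## 3 Discussion of the Results

**Comparison with the sample mean.** When only the range is known, Theorems 2.1 and 2.3 and the inequality $\cos\omega\le e^{-\omega^2/2}$ give

$$\mathbb P\{T>\theta+t\}\le\exp\Big(-\frac{\pi^2nt^2}{2(b+2t)^2}\Big).$$

The exponent of $H^n$ is asymptotic to $nt^2/(2b^2)$ as $t/b\to0$. For $t=b/10$ and a risk of 2.5% on each side, (1) requires 737 observations and Theorem 2.1 requires 107. The constant $\pi^2/b^2$ is familiar as the least Fisher information on $[-b,b]$, see [4].

In fact $\rho<H$ whenever $0<t<b<\infty$ and $0<\sigma\le b$. By (10) below, $A$ is weakly upper semicontinuous, so some $P\in\mathcal P(\sigma,b)$ attains $\rho$. For the minimizing $h$ in (1), inequality (9) gives $\rho\le\mathbb Ee^{h(X-t)}\le H$. Equality would force $p_1(y)=e^{2hy}p_0(y)$. This is impossible, since $X-t$ and $X+t$ have different supports.

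**The value of symmetry.** The two laws on $\{-r,r\}$ with means $\pm t$ have affinity $\sqrt{1-t^2/r^2}$, and our lower bound argument applies to them. Take $r=b-t$. Without symmetry, no statistic then improves Hoeffding's exponent to first order in the limit $t/b\to0$. The factor $\pi^2$ therefore needs both symmetry and a change of statistic.

Under a variance bound alone, take $r^2=\sigma^2+t^2$. Without symmetry the exponent is then at most $\frac12\log(1+t^2/\sigma^2)$. By (7), symmetry removes the loss of order $t^4$ relative to the Gaussian exponent, and leaves one of order $t^6$.

**Huber's model.** Consider the laws $(1-\varepsilon)N(0,1)+\varepsilon G$ of [14], with $0<\varepsilon<1$ and $G$ symmetric. Let $\phi,\Phi$ be the standard normal density and distribution function. By continuity, there is a $k>0$ with

$$2\Phi(k+t)-1+\frac{2(\Phi(k+t)-\Phi(k-t))}{e^{2tk}-1}=\frac1{1-\varepsilon}.$$

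Take $\psi(y)=t\max(-k,\min(y,k))$. Then $W_\psi(x)$ is nondecreasing in $|x|$ and equals $\cosh tk$ for $|x|\ge k+t$.

Define an even density by $p=(1-\varepsilon)\phi$ on $[-k-t,k+t]$ and $p(x+2t)=e^{-2tk}p(x)$ for $x>k-t$. It belongs to the model, and $p(y-t)/p(y+t)=e^{2\psi(y)}$. Hence it maximizes $\mathbb EW_\psi(X)$ and gives equality in (9). The tail class generated by the model therefore has

$$\rho=(1-\varepsilon)\int W_\psi\,\phi+\varepsilon\cosh tk.$$

Since $p$ lies in the model itself, Theorem 2.2 holds for the model too. Thus Huber's estimator, with this $k$, has the minimax exponent at every $t$.

**Other sampling schemes.** The probability bounds of Theorem 2.1 use only $\mathbb E\prod_ie^{\psi(\pm X_i-t)}\le\rho^n$. They therefore also hold in the following settings.

- The errors are independent and symmetric, and their average law is in $\mathcal P$. Use the arithmetic–geometric mean inequality.
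- The conditional law of each error given the past is in $\mathcal P$.
- We sample without replacement from a finite population whose error distribution is in $\mathcal P$. Use Maclaurin's inequality.

**Unknown $\sigma$ and $b$.** If $P\in\mathcal P(\sigma,b)$ and $s=1+2t/\sigma$, then the law of $\pm(|X|+2t)$ lies in $\mathcal P(s\sigma,sb)$. By scaling, Theorem 2.4 applies with $\rho(\mathcal P(\sigma,b),t/s)$. In effect $t$ is replaced by $t/s$, and $\log(1/\alpha)$ by $c_\alpha$. Both changes have relative size $o(1)$ when $t=o(\sigma)$ and $\log n=o(\log(1/\alpha))$.

**Limits of the result.** Inequality (6) cannot be extended to $\rho=\frac12$. For $\mathcal P(b,b)$ and $b/2<t\le b$ we have $\rho=\frac12$, while the uniform law on $\{-t,t\}$ gives $R_n\ge2^{-n-1}$ by (12). We do not determine the best value of $C(\delta)$.

## 4 The formal proofs and some explanations

### 4.1 The score

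The link between positive tridiagonal forms and continued fractions is classical. What we need in addition is that a monotone $V$ produces a monotone odd score.

**Lemma 4.1** *If $V$ is admissible, its score $\psi$ is well defined and nondecreasing, and $W_\psi\le V$.*

*Proof.* For $y\ge0$ put

$$g(y)=2\sup_f\Big\{\sum_{k\ge0}f_kf_{k+1}-\sum_{k\ge1}V\big(y+(2k-1)t\big)f_k^2\Big\},$$

over finitely supported real sequences with $f_0=1$. Then $g\ge0$, and $g$ is nonincreasing because $V$ is nondecreasing.

Apply (3) with $f_0=1$, and optimize separately over the positive and negative indices. This gives

$$g(t+x)+g(t-x)\le2V(x)\qquad(|x|\le t).\tag{8}$$

If $V(t)=\infty$, then $g\equiv0$. Otherwise (8) at $x=t$ shows that $g$ is finite.

Suppose that $V(y+t)<\infty$. Fix $f_1$ and optimize over the later terms. By homogeneity, or by (3) if $f_1=0$,

$$g(y)=\sup_{f_1}\big\{2f_1-(2V(y+t)-g(y+2t))f_1^2\big\}.$$

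Since $g(y)$ is finite, $2V(y+t)-g(y+2t)$ is positive, and

$$1/g(y)=2V(y+t)-g(y+2t).$$

This also holds when $V(y+t)=\infty$, as then $g(y)=0$. Restricting $f$ to its first $m$ terms gives the convergents of (4) in the same way. So (4) converges, and $\psi(y)=-\log g(y)$ for $y>0$.

At $y=0$, the recursion and (8) give $1/g(0)\ge g(0)$. Hence $g\le1$, and the odd function $\psi$ is nondecreasing on the whole line.

For $x>t$, the recursion says that $W_\psi(x)=V(x)$. For $0\le x<t$, (8) says that $W_\psi(x)\le V(x)$. Finally,

$$2W_\psi(t)=1+g(2t)\le1/g(0)+g(2t)=2V(t).$$

As $W_\psi$ is even, the proof is complete. ∎

For symmetric $P$ and odd $\psi$, the arithmetic–geometric mean inequality gives

$$A(P)\le\tfrac12\int(e^\psi p_0+e^{-\psi}p_1)=\mathbb EW_\psi(X).\tag{9}$$

Thus $A(P)\le\mathbb EV(X)$ for every admissible $V$. We now show that for a tail class there is no gap.

**Lemma 4.2** *For every tail class there is an admissible $V$ with $\int V\,dP\le\rho$ for all $P\in\mathcal P$.*

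*Proof. One law.* Fix $P\in\mathcal P$ and $\varepsilon>0$. For a bounded continuous $\varphi$, not necessarily odd, put $w_\varphi(x)=\frac12(W_\varphi(x)+W_\varphi(-x))$. For symmetric $Q$,

$$A(Q)=\inf_\varphi\int w_\varphi\,dQ.\tag{10}$$

The inequality "$\le$" follows as in (9). For the converse, truncate half the log likelihood ratio of the two translates of $Q$, and approximate it by bounded continuous functions.

The set $K=\{Q:Q\preceq P\}\subset\mathcal P$ is convex and weakly compact. The integral in (10) is finite, affine and continuous in $Q$, and convex in $\varphi$. Under these conditions Fan's minimax theorem [10] allows $\max_{Q\in K}$ and $\inf_\varphi$ to be interchanged. So some $\varphi$ satisfies $\int w_\varphi\,dQ<\rho+\varepsilon$ for all $Q\in K$.

With $x_k=x+2tk$ we have

$$f_kf_{k+1}\le\tfrac12\big(e^{-\varphi(x_k+t)}f_k^2+e^{\varphi(x_{k+1}-t)}f_{k+1}^2\big).$$

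Summing shows that $W_\varphi$ satisfies (3). So does its reflection, and hence so does $w_\varphi$. Therefore $V(x)=\max_{0\le r\le|x|}w_\varphi(r)$ is bounded and admissible.

Let $r(|x|)$ be the smallest maximizer. It is nondecreasing in $|x|$, hence measurable. The symmetric law $Q$ of $\pm r(|X|)$ belongs to $K$, so

$$\int V\,dP=\int w_\varphi\,dQ<\rho+\varepsilon.$$

*Finitely many laws.* Given $P_1,\dots,P_m\in\mathcal P$, the vectors $(\int V\,dP_j)_{j\le m}$, with $V$ bounded and admissible, form a convex set. Suppose that it misses $(-\infty,\rho+\varepsilon)^m$. A separating hyperplane then gives a mixture $P$ of the $P_j$ with $\int V\,dP\ge\rho+\varepsilon$ for all such $V$. Since $P\in\mathcal P$, this contradicts the first step.

*All laws.* The admissible functions form a closed subset of the compact product space $[0,\infty]^{\mathbb R}$. On this subset, $\int V\,dP$ is the supremum of the finite sums

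$$\sum_{j=1}^mV(r_j)\,P\{r_j\le|x|<r_{j+1}\},\qquad0=r_1<\dots<r_{m+1}=\infty.$$

To see this, exhaust the rationals and the discontinuity points of $V$, and use monotone convergence. Thus $V\mapsto\int V\,dP$ is lower semicontinuous.

The closed sets $\{V:\int V\,dP\le\rho+\varepsilon\}$, for $P\in\mathcal P$ and $\varepsilon>0$, have the finite intersection property by the second step. They therefore have a common point. ∎

*Proof of Theorem 2.1 and of the upper bound in (5).* We may assume $\rho<1$. The lemmas give $\mathbb Ee^{\psi(X-t)}\le\rho$. In particular, $\psi\not\equiv0$ and $\psi(X-t)<\infty$ almost surely. Markov's inequality and symmetry yield

$$\mathbb P\{S(\theta+t)\ge0\}\le\rho^n,\qquad\mathbb P\{S(\theta-t)\le0\}\le\rho^n.$$

Since $S\ge0$ to the left of $T$ and $S\le0$ to its right, Theorem 2.1 follows.

Take $I=(T-t,T+t]$ if $S(T)>0$, and $I=[T-t,T+t)$ otherwise. By monotonicity,

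$$\{\theta\notin I\}\subset\{S(\theta+t)\ge0\}\cup\{S(\theta-t)\le0\}.\tag{11}$$

Hence $R_n\le2\rho^n$. ∎

### 4.2 The lower bound

Assume $\rho>0$ and take $P\in\mathcal P$ with $A=A(P)>0$. Let $m$ be the even member of $\{n,n+1\}$. No permitted interval contains both $-t$ and $t$. Therefore

$$2R_n\ge\int\min(p_0^{\otimes n},p_1^{\otimes n})\ge\int\min(p_0^{\otimes m},p_1^{\otimes m}).\tag{12}$$

Let $\xi_1,\dots,\xi_m$ be independent copies of $\frac12\log(p_1/p_0)$ under the density $\sqrt{p_0p_1}/A$. The last integral equals $A^m\,\mathbb Ee^{-|\xi_1+\dots+\xi_m|}$.

Reflection exchanges the two translates, so $\xi_1$ is symmetric. Also $\mathbb E\cosh\xi_1\le1/A$. The variance of the sum is therefore at most $v=2m(1-A)/A$.

The characteristic function $\chi$ of the sum is nonnegative, because $m$ is even. It satisfies $\chi(s)\ge1-vs^2/2$. Consequently

$$\mathbb Ee^{-|\xi_1+\dots+\xi_m|}=\frac1\pi\int\frac{\chi(s)}{1+s^2}\,ds\ge\frac{\arctan(v^{-1/2})}{\pi}\ge\frac1{\pi\sqrt{1+v}}.$$

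Now $1+v\le2(1+n(1-A))/A$ and $2\sqrt2\,\pi<9$. Letting $A\to\rho$ proves the lower bound in (5). ∎

### 4.3 The missing factor

Put $L=n(1-\rho)$. For $L\le1$, (6) follows from (5), so assume $L>1$. Below, $c$ and $C$ denote positive constants depending only on $\delta$. Since $\rho>\frac12$, we have $\rho^n\ge e^{-1.4L}$. Any probability bounded by $e^{-1.5L}$ or by $\rho^ne^{-cL}$ is therefore at most $C\rho^n/\sqrt L$.

Rare large scores could spoil the factor $L^{-1/2}$, so we modify the statistic. Let $\bar S$ be defined like $S$, with $\psi$ clipped to $[-3,3]$, and put

$$\Psi(u)=\operatorname{median}\big(\bar S(u)-\tfrac34L,\ S(u),\ \bar S(u)+\tfrac34L\big).$$

This function is nonincreasing, positive far to the left and negative far to the right. It defines an interval satisfying (11) with $\Psi$ in place of $S$.

Write $Z_i=\psi(X_i-t)$, and let $\bar Z_i$ be its clipped version. Let $Z,\bar Z$ be generic copies, and put $U=e^Z$ and $\mu=\mathbb EU\le\rho$. By symmetry it suffices to bound

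$$\mathbb P\{\Psi(\theta+t)\ge0\}\le\mathbb P\Big\{\sum\bar Z_i\ge\tfrac34L\Big\}+\mathbb P\Big\{\sum Z_i\ge0,\ \sum\bar Z_i\ge-\tfrac34L\Big\}.\tag{13}$$

**The first term.** We have $e^{7\bar Z/8}\le\frac18+\frac78U$. For $Z\ge-3$ this follows from concavity of $u^{7/8}$, and for $Z<-3$ from $e^{-21/8}<\frac18$. Hence

$$\mathbb Ee^{7\bar Z/8}\le e^{-7(1-\rho)/8}.$$

The first term of (13) is thus at most $e^{-49L/32}\le e^{-1.5L}$. Jensen's inequality also gives

$$\mathbb E\bar Z\le-(1-\rho).\tag{14}$$

**A consequence of symmetry.** With $\gamma=\delta/3$, we claim that

$$\gamma\,\mathbb P\{U<\gamma\}\le\rho-\mu+\mathbb E[U;\,U\ge1+\gamma].\tag{15}$$

Let $O=\{x\ge0:e^{-\psi(x+t)}<\gamma\}$. The event $U<\gamma$ implies $|X|\in O$. We may assume that $O$ is nonempty, so it is a half-line.

For $x\ge0$, let $B(x)=\frac12e^{\psi(x-t)}$ if $e^{\psi(x-t)}\ge1+\gamma$, and $B(x)=0$ otherwise. Then $\mathbb EB(|X|)\le\mathbb E[U;U\ge1+\gamma]$, and

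$$W_\psi\le\tfrac12+\gamma+B\quad\text{on }O.$$

Suppose first that $V\ge\frac12+2\gamma$ throughout $O$. At each point of $O$, either $B\ge\frac12$ or $V-W_\psi\ge\gamma$. So $\gamma\mathbf 1_O\le V-W_\psi+B$ wherever $V$ is finite, and integration gives (15).

Otherwise, monotonicity gives $V<\frac12+2\gamma$ on $[0,\infty)\setminus O$. Then $W_\psi\le\frac12+2\gamma+B$ on all of $[0,\infty)$. Since $\rho\ge\frac12+3\gamma$, integration shows that the right side of (15) is at least $\gamma$. This proves the claim.

**The second term.** We distinguish three cases, using small constants $\eta_0,\eta_1>0$ that depend only on $\delta$.

*Case 1: $\mathbb E[U;U\le1+\gamma/2]\le\eta_0$.* For small enough $\eta_0$,

$$\mathbb E\sqrt U\le\sqrt{\eta_0}+\rho(1+\gamma/2)^{-1/2}\le\rho e^{-c}.$$

Hence $\mathbb P\{\sum Z_i\ge0\}\le\rho^ne^{-cn}\le\rho^ne^{-cL}$.

*Case 2: $\operatorname{Var}\bar Z\le\eta_1(1-\rho)$.* As $\bar Z$ is bounded, $\mathbb Ee^{8(\bar Z-\mathbb E\bar Z)}\le e^{C\operatorname{Var}\bar Z}$. By (14), for small enough $\eta_1$,

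$$\mathbb P\Big\{\sum\bar Z_i\ge-\tfrac34L\Big\}\le e^{-2L+C\eta_1L}\le e^{-1.5L}.$$

*Case 3: neither condition holds.* Let primes denote an independent copy, and put

$$d=\mathbb E\big[UU'\min((Z-Z')^2,1)\big],$$

the integrand being zero when $UU'=0$. Restricting to $U\ge1+\gamma$ and $U'\le1+\gamma/2$ gives $\mathbb E[U;U\ge1+\gamma]\le Cd$.

Split the next expectation according to whether $U$ and $U'$ are both at least $\gamma$. Using (15), we obtain

$$2\eta_1(1-\rho)\le\mathbb E(\bar Z-\bar Z')^2\le36\gamma^{-2}d+72\,\mathbb P\{U<\gamma\}\le C(d+\rho-\mu).$$

So either $\rho-\mu\ge c(1-\rho)$ or $d\ge c(1-\rho)$. In the former case, $\mathbb P\{\sum Z_i\ge0\}\le\mu^n\le\rho^ne^{-cL}$.

In the latter case we use Esseen's concentration inequality [9]. It states that for i.i.d. real variables $\zeta_i$, with an absolute constant $C_0$,

$$\sup_x\mathbb P\Big\{x\le\sum_{i=1}^n\zeta_i\le x+1\Big\}\le C_0\big(n\,\mathbb E\min((\zeta_1-\zeta_2)^2,1)\big)^{-1/2}.$$

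Give $\zeta_i$ the law of $Z$ tilted by $U/\mu$. The expectation on the right is then $d/\mu^2\ge d$. Therefore

$$\mathbb P\Big\{\sum Z_i\ge0\Big\}=\mu^n\,\mathbb E\Big[e^{-\sum\zeta_i};\sum\zeta_i\ge0\Big]\le\frac{C_0\rho^n}{\sqrt{nd}}\sum_{j\ge0}e^{-j}\le\frac{C\rho^n}{\sqrt L}.$$

This completes the proof of Theorem 2.2. ∎

### 4.4 Variance and range

*Proof of Theorem 2.3(a).* For any $\lambda\ge0$, the function equal to $\kappa(\lambda)+\lambda x^2$ for $|x|\le b$, and to $\infty$ elsewhere, is admissible. By (9) and Lemma 4.1, $A(P)-\lambda\mathbb EX^2\le\kappa(\lambda)$ for all symmetric $P$ with $|X|\le b$.

Conversely, put masses $f_k^2$ at the points $x+2tk$, and average this law with its reflection. Affinity is concave, so the resulting law has $A(P)\ge\sum f_kf_{k+1}$. Thus

$$\kappa(\lambda)=\sup_P\{A(P)-\lambda\mathbb EX^2\},$$

over the same laws. In particular, $\rho\le\lambda\sigma^2+\kappa(\lambda)$.

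As a function of $\sigma^2\in[0,\infty)$, $\rho$ is concave and nondecreasing. A supergradient $\lambda\ge0$ at the given $\sigma^2>0$ yields equality.

*(b)* A progression with step $2t$ has at most $\lfloor b/t\rfloor+1$ points in $[-b,b]$, and this number is attained. On that many consecutive indices, the form $\sum f_kf_{k+1}$ has the positive eigenvector $f_k=\sin k\omega$, with eigenvalue $\cos\omega$. Hence $\rho=\kappa(0)=\cos\omega$. The formula for the score follows from (4), with $V=\cos\omega$ on $[-b,b]$, by induction on $j$.

*(c)* We pass to Fourier series, as is done for discrete uncertainty principles [18]. Put $F(u)=\sum_kf_ke^{i(k+x/(2t))u}$, and let $\langle\cdot\rangle$ denote the average over $[0,2\pi]$. The form defining $\kappa$ becomes

$$\big\langle|F|^2\cos u-4\lambda t^2|F'|^2\big\rangle.$$

Replacing $F$ by the periodic function $|F|$ does not decrease it. Conversely, a periodic $F$ gives a sequence for $x=0$ with at least the same value: take the moduli of its Fourier coefficients, and approximate by truncations. So $\kappa(\lambda)$ is the supremum of this form over periodic $F$ with $\langle|F|^2\rangle=1$.

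Substitute $u=2v+\pi$ and $q=1/(2\lambda t^2)$. Rayleigh's principle gives $\kappa(\lambda)=-a_0(q)/(2q)$. Since $\kappa(\lambda)\le\kappa(0)$, omitting $\lambda=0$ does not change the infimum in (a). This proves the formula for $\rho$.

For (7) we use the expansion [17, (28.8.1)]

$$a_0(q)=-2q+2\sqrt q-\frac14-\frac1{32\sqrt q}+O(1/q)\qquad(q\to\infty).$$

Put $\tau=t^2/\sigma^2$, $D=1/\tau+1/4$ and $s=q^{-1/2}$. Since $a_0\le0$ and $\rho\le1$, only $q\ge1/(2\tau)$ matters. There the function to be minimized is

$$1-s+\tfrac12Ds^2+\tfrac1{64}s^3+O(s^4).$$

It exceeds $1$ unless $s=O(\tau)$. Therefore

$$\rho=1-\frac1{2D}+\frac1{64D^3}+O(\tau^4)=1-\frac\tau2+\frac{\tau^2}8-\frac{\tau^3}{64}+O(\tau^4).$$

Taking logarithms gives (7). ∎

### 4.5 The distribution-free interval

*Proof of Theorem 2.4. Monotonicity.* Fix $u$ and $a$, and let $v=(a(Y_i-u))_{i\le n}$. Let $K$ be the convex hull of the signed permutations of $v$. By the rearrangement inequality, $v$ maximizes $w\mapsto\sum w_i(Y_i-u)$ over $K$.

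For $u'<u$, the corresponding problem has a maximizer $v'=(a'(Y_i-u'))_{i\le n}$ with $a'$ odd and nondecreasing. To obtain it, assign the numbers $|v_i|$ by the ranks of $|Y_i-u'|$, average over ties, and multiply by $\operatorname{sign}(Y_i-u')$.

Adding the two optimality inequalities gives $\sum v_i'\ge\sum v_i$. Convexity gives $\sum\log\cosh v_i'\le\sum\log\cosh v_i$. So $\ell_+$ is nonincreasing. Likewise $\ell_-$ is nondecreasing, and $J$ is an interval.

*Coverage.* Condition on the $|X_i|$, and list the nonzero errors by decreasing modulus, breaking ties by index. Their signs $e_1,\dots,e_m$ are independent and fair. Let $\hat e_j$ be the slope on $[j-1,j]$ of the least concave majorant of their partial sums.

For $a_1\ge\dots\ge a_m\ge0$, summation by parts gives $\sum a_je_j\le\sum a_j\hat e_j$. Hence

$$\ell_+(\theta)\le\sum_j\Lambda(\hat e_j),\qquad\Lambda(x)=\sup_{a\ge0}(ax-\log\cosh a).$$

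We use the combinatorial lemma of Spitzer and Bohnenblust [22, 1]. Take an independent uniform permutation of $\{1,\dots,m\}$, and replace each $e_j$ by the average of the $e_i$ over the cycle containing $j$. The lemma says that the resulting multiset has the same law as $\{\hat e_j\}$. It is usually stated for increments with no tied averages. The present case follows by perturbation, since both multisets depend continuously on the increments.

Given the permutation, the cycles contribute independently to the sum of the $\Lambda$ values. By Chernoff's bound, each contribution exceeds $x$ with probability at most $e^{-x}$. The number $N$ of cycles satisfies $\mathbb Ez^N=\prod_{j\le m}(1+(z-1)/j)$. So for $0<s<1$,

$$\mathbb Ee^{s\ell_+(\theta)}\le\mathbb E(1-s)^{-N}\le\exp\Big(\frac{s(1+\log n)}{1-s}\Big).$$

The choice $s=\sqrt{\log(1/\alpha)/c_\alpha}$ gives $\mathbb P\{\ell_+(\theta)\ge c_\alpha\}\le\alpha$. The same holds for $\ell_-$.

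*Length.* Take $V$ from Lemma 4.2, so that $\mathbb EV(|X|+2t)\le\rho$. Let $\varphi$ be its score clipped to $[-M,M]$. The function $a(x)=\frac12(\varphi(x+t)+\varphi(x-t))$ is odd and nondecreasing, and

$$a(x)-\log\cosh a(x)=\varphi(x-t)-\log W_\varphi(x),$$

$$-a(x)-\log\cosh a(x)=-\varphi(x+t)-\log W_\varphi(x).$$

If $\theta\in J$ and $J$ is longer than $2t$, then $\theta\in[u,u+2t]\subset J$ for some $u$. Use the first identity at $x=Y_i-u$ and the second at $x=Y_i-u-2t$. The terms in $\varphi$ cancel. Letting $M\to\infty$ and applying Lemma 4.1, we get

$$2c_\alpha>\ell_+(u)+\ell_-(u+2t)\ge-2\sum_{i=1}^n\log V(|X_i|+2t).$$

Thus $\prod_iV(|X_i|+2t)>e^{-c_\alpha}$. By Markov's inequality, this has probability at most $e^{c_\alpha}\rho^n$. ∎
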